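\documentclass[11pt]{amsart}
\usepackage{amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hn}{\mathbb{H}_n}
\newcommand{\In}{\mathrm{I}_n}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\rf}{\rho_{\mathrm{f}}}
\newcommand{\bigbox}{\mathop{\boxplus}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\rank}{rank}

\begin{document}
\title[Hermitian representations of free L\'evy processes]{Characterization and large deviations of the invariant Hermitian representations of free L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine all ensembles of unitarily invariant Hermitian L\'evy processes whose empirical spectral processes converge to the law of a given free L\'evy process. The criterion is necessary and sufficient, and involves no assumption on moments or on the rank of the jumps. We also classify all limits in law of such spectral processes. Each is the free convolution of the law of a free L\'evy process, a scalar Brownian shift and a compensated Poisson family of probability measures. For jumps of rank one, under a second order condition that the standard models satisfy, we prove a sample path large deviation principle at speed $n$ with an explicit rate function. If the free L\'evy measure is not zero, no invariant L\'evy ensemble achieves a higher speed.
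\end{abstract}

\maketitle

\section{Introduction}

For each $n\geq2$ let $\{X^{(n)}_t:t\geq0\}$ be a L\'evy process in the space $\Hn$ of $n\times n$ Hermitian matrices, with a law that is invariant under unitary conjugation. We call such a sequence an \emph{invariant ensemble}. Write $\mu_A$ for the empirical distribution of the eigenvalues of $A\in\Hn$, and consider the spectral process
\[
\mu^{(n)}_t=\mu_{X^{(n)}_t},\qquad t\geq0.
\]
It takes values in the space $\Pr(\R)$ of probability measures, equipped with the L\'evy metric $d$, and its paths lie in the Skorohod space $\mathcal D(\R_+,\Pr(\R))$. Three lines of work describe its behavior for large $n$.

First, for the matrix Brownian motion of Dyson \cite{Dy}, the spectral process converges to the law of free Brownian motion; see Chan \cite{Ch} and Rogers and Shi \cite{RS}. Its large deviations, at speed $n^2$, were studied by Cabanal-Duvillard and Guionnet \cite{CDG}.

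Second, Benaych-Georges \cite{BG} and Cabanal-Duvillard \cite{Ca} realized the Bercovici--Pata bijection \cite{BP} through infinitely divisible random matrices. The associated L\'evy processes have jumps of rank one \cite{DPR}. P\'erez, P\'erez-Abreu and Rocha-Arteaga \cite[Theorem 1]{PPR} obtained a functional theorem. For each free L\'evy process they constructed one invariant ensemble, with absolutely continuous marginals and rank one jumps, whose spectral process converges in probability in $\mathcal D(\R_+,\Pr(\R))$ to the law of that process.

Third, Gabriel \cite[Section 6]{Ga} considered general invariant matrix L\'evy processes whose entries have moments of all orders. He showed that their generalized moments converge exactly when those of the generators do, and he gave a criterion for convergence in probability. This is the closest precedent for Theorems \ref{T1} and \ref{T2} below. It concerns convergence of moments, which is not necessary for weak convergence of the spectrum and is unavailable for heavy tails.

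Here we find all invariant ensembles for which the convergence in \cite{PPR} holds, and all the other limits that can occur. For rank one jumps we then compute the exponential cost of deviating from the limit.

To state the results, write $\la m,f\ra=\int f\,dm$ and
\[
h(x)=\frac{x}{1+x^2},\quad q(x)=\frac{x^2}{1+x^2},\quad g(x)=\frac{x}{1+ix}=h(x)-iq(x),\quad w(m)=|\la m,g\ra|^2 .
\]
The L\'evy--It\^o decomposition of an invariant ensemble has the form
\begin{equation}\label{LI}
X^{(n)}_t=(\eta_nt+\sqrt{b_n}B_t)\In+\sqrt{a_n}H_t+\int_0^t\!\!\int h(Y)\widetilde J(ds,dY)+\int_0^t\!\!\int (Y-h(Y))J(ds,dY).
\end{equation}
Here $B$ is a standard real Brownian motion, and $H$ is the invariant traceless Hermitian Brownian motion with $\E H_t^2=t\In$. The Poisson measure $J$ has intensity $ds\,\nu_n(dY)$, and $\widetilde J$ is its compensated version. Let $N_n$ be the image of the L\'evy measure $\nu_n$ under $Y\mapsto\mu_Y$. The \emph{characteristics} of $X^{(n)}$ are $(\eta_n,\rho_n,K_n)$, where
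\begin{equation}\label{char}
\rho_n=(a_n+b_n)\delta_0+\int qm\,N_n(dm),\qquad K_n=b_n\delta_{\delta_0}+wN_n
\end{equation}
are finite measures on $\R$ and on $\Pr(\R)$, respectively. The total mass of $K_n$ is
\[
\kappa_n=b_n+\int\big|n^{-1}\mathrm{tr}\,g(Y)\big|^2\nu_n(dY).
\]
Convergence of finite measures always means weak convergence. We denote by $\upsilon_{\eta,\rho}$ the freely infinitely divisible law with generating pair $(\eta,\rho)$.

\begin{theorem}\label{T1}
Let $Z$ be a free L\'evy process with generating pair $(\eta,\rho)$, and let $\mu_t=\upsilon_{t\eta,t\rho}$ be the law of $Z_t$. For an invariant ensemble the following are equivalent.

a) $\mu^{(n)}_1\to\mu_1$ in probability.

b) $\sup_{t\leq T}d(\mu^{(n)}_t,\mu_t)\to0$ in probability for every $T>0$.

c) $\eta_n\to\eta$, $\rho_n\to\rho$ and $\kappa_n\to0$.

\noindent If the jumps of $X^{(n)}$ have rank at most $r_n=o(n)$, then $\kappa_n\to0$ can be replaced in c) by $b_n\to0$.
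\end{theorem}

We then say that the ensemble \emph{represents} $Z$. Property b) is equivalent to the convergence proved in \cite{PPR} for the ensemble constructed there.

When $\kappa_n\not\to0$, classical randomness survives in the limit. Call $(\eta,\rf,b,N)$ \emph{admissible} if $\eta\in\R$, $\rf$ is a finite measure on $\R$, $b\geq0$, and $N$ is a measure on $\Pr(\R)\setminus\{\delta_0\}$ with $\int\la m,q\ra N(dm)<\infty$. Let $(s,m_s)$ be the points of a Poisson measure of intensity $ds\,N(dm)$, independent of $B$. For $\eps>0$ put $c_\eps=\int_{w>\eps}\la m,h\ra N(dm)$ and
\begin{equation}\label{Meps}
M^\eps_t=\upsilon_{t\eta,t\rf}\boxplus\delta_{\sqrt bB_t-tc_\eps}\boxplus\bigbox_{s\leq t,\ w(m_s)>\eps}m_s .
\end{equation}

\begin{theorem}\label{T2}
For every admissible quadruple, $M^\eps$ converges as $\eps\downarrow0$, locally uniformly in probability, to a process $M$. The law of $M_1$ determines the quadruple. For an invariant ensemble the following are equivalent.

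a) The random measures $\mu^{(n)}_1$ converge in law in $\Pr(\R)$.

b) The processes $\mu^{(n)}$ converge in law in $\mathcal D(\R_+,\Pr(\R))$.

c) The characteristics $(\eta_n,\rho_n,K_n)$ converge to some $(\eta,\rho,K)$.

\noindent In this case the limit is the process $M$ whose quadruple is given by
\begin{equation}\label{quad}
K=b\delta_{\delta_0}+wN,\qquad \rho=\rf+b\delta_0+\int qm\,N(dm).
\end{equation}
Every admissible quadruple arises in this way.
\end{theorem}

For the last result fix $Z$ as in Theorem \ref{T1}, and fix $T>0$ and $v\geq0$. Put $\sigma^2=\rho(\{0\})$, let $\lambda=q^{-1}\rho$ on $\R^*=\R\setminus\{0\}$ be the free L\'evy measure, and let $\ell(x)=x\log x-x+1$. Consider Borel functions $\alpha$ on $[0,T]$ and $\beta\geq0$ on $[0,T]\times\R^*$ with finite cost
\begin{equation}\label{cost}
\frac12\int_0^T\alpha(s)^2ds+\int_0^T\!\!\int\ell(\beta(s,x))\,\lambda(dx)\,ds .
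\end{equation}
They define the path of freely infinitely divisible laws whose generating pair at time $t$ is
\begin{equation}\label{tilt}
\Big(t\eta+\sqrt v\int_0^t\alpha\,ds+\int_0^t\!\!\int h(\beta-1)\,d\lambda\,ds,\quad t\sigma^2\delta_0+\int_0^tq\beta(s,\cdot)\lambda\,ds\Big).
\end{equation}
The integrals converge by the inequality $p\beta\leq\ell(\beta)+e^p-1$, used with $p=\pm h$ and $p=q$. For a path $m$, let $\mathcal I_v(m)$ be the least cost of a pair $(\alpha,\beta)$ that defines $m$, with $\mathcal I_v(m)=\infty$ if there is none.

\begin{theorem}\label{T3}
Let $\{X^{(n)}\}$ be an invariant ensemble that represents $Z$.

a) Assume that the jumps have rank one and that $n\kappa_n$ has a finite limit. Then $v=\lim n\kappa_n-\rho(\R^*)$ is nonnegative, and $\mu^{(n)}$ satisfies the large deviation principle in $\mathcal D([0,T],\Pr(\R))$ with speed $n$ and good rate function $\mathcal I_v$.

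b) Under the assumptions of a), for each $\delta>0$ there is $c>0$ such that
\[
\PP\Big(\sup_{t\leq T}d(\mu^{(n)}_t,\mu_t)>\delta\Big)\leq e^{-cn}\qquad\text{for large }n.
\]
In particular, the convergence in Theorem \ref{T1} b) is almost sure for every coupling of the $X^{(n)}$.

c) If $\lambda\neq0$, then, whatever the rank of the jumps, there are $\delta,C>0$ such that $\PP(d(\mu^{(n)}_1,\mu_1)>\delta)\geq e^{-Cn}$ for large $n$.
\end{theorem}

Part a) applies to the ensemble of \cite{PPR} with $v=0$, and to that of \cite{BG}, \cite{Ca} with $v=\sigma^2$. In the latter case \eqref{cost} is the Girsanov expression for the relative entropy of a classical additive process with respect to the L\'evy process that corresponds to $Z$ under the Bercovici--Pata bijection.

The proofs are arranged as follows. Section 2 collects the known results that we use, and Section 3 computes the characteristics of several ensembles. Section 4 contains the main estimate: the mean normalized trace of $g$ is almost additive over independent invariant matrices, with constants that do not depend on $n$. Section 5 derives the convergence of the spectral processes from that of the characteristics. Section 6 proves the converse, by means of a linearizing transform for $\boxplus$ whose domain does not depend on the measure. Section 7 treats large deviations.

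\section{Preliminaries on invariant L\'evy processes and free convolution}

Every statement and proof below remains valid when $n$ runs through a subsequence. The letter $C$ denotes a constant that may change from line to line.

\subsection{Invariant Hermitian L\'evy processes}
Let $\tau=n^{-1}\mathrm{tr}$, let $\|A\|$ be the operator norm, and let $\|A\|_2^2=\tau(A^*A)$. Since $|g|^2=q$,
\begin{equation}\label{wq}
\la m,h\ra^2+\la m,q\ra^2=w(m)\leq\la m,q\ra .
\end{equation}
Thus the continuous function $w$ vanishes only at $\delta_0$, and $\kappa_n\leq\rho_n(\R)$.

For $A\in\Hn$ let $|A|_0$ be the least $\eps\geq0$ with $\mu_A(|x|>\eps)\leq\eps$. It is also the least $\eps$ such that $A$ is the sum of a Hermitian matrix of norm at most $\eps$ and one of rank at most $\eps n$. Hence $|\cdot|_0$ is subadditive. Weyl's inequalities and the definition give
\begin{equation}\label{kyfan}
d(\mu_{A'+A},\mu_{A'})\leq|A|_0,\qquad \tfrac12|A|_0^3\leq\tau q(A)\leq|\tau g(A)|\leq2|A|_0 .
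\end{equation}

The truncation function $Y\mapsto h(Y)$ commutes with conjugation. By uniqueness of the L\'evy triplet, the drift, covariance and L\'evy measure of an invariant process are therefore invariant. Schur's lemma then gives \eqref{LI}.

Let $\mathcal C$ be the class of smooth complex functions $f$ on $\R$ that are bounded together with all derivatives and satisfy $f(0)=0$. For $f\in\mathcal C$ put
\[
\mathcal G_{\eta,\rho}f=\eta f'(0)+\int\frac{f-f'(0)h}{q}\,d\rho .
\]
The integrand is bounded and continuous, with value $f''(0)/2$ at $0$. Note that $\mathcal G_{\eta,\rho}h=\eta$ and $\mathcal G_{\eta,\rho}(q\varphi)=\la\rho,\varphi\ra$. The formula for the generator of a L\'evy process \cite[Corollary 8.9 and Theorem 31.5]{Sa} gives
\begin{equation}\label{gen}
\lim_{t\downarrow0}t^{-1}\E\,\tau f(X^{(n)}_t)=\mathcal G_{\eta_n,\rho_n}f,\qquad\lim_{t\downarrow0}t^{-1}\E|\tau g(X^{(n)}_t)|^2=\kappa_n .
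\end{equation}

\subsection{Free convolution and free L\'evy processes}
Let $G_m(z)=\int(z-x)^{-1}m(dx)$, and let $\phi_m(z)=(1/G_m)^{-1}(z)-z$ be the Voiculescu transform, where the inverse is taken with respect to composition. We use the following facts.

(F1) \cite[Section 5]{BV} The transform $\phi_m$ determines $m$, and $\phi_{m\boxplus m'}=\phi_m+\phi_{m'}$ on the cone $\Gamma_{y_0}=\{x+iy:y>\max(|x|,y_0)\}$ for large $y_0$. If $m$ ranges over a compact subset of $\Pr(\R)$, there is one $y_0$ such that on $\Gamma_{y_0}$ each $\phi_m$ is analytic, $|\phi_m(z)|\leq|z|$, and $\phi_m(z)$ is continuous in $m$. (Indeed, $zG_m(z)\to1$ nontangentially at infinity, uniformly in $m$, so Rouch\'e's theorem applies to $1/G_m(\omega)=z$ in the disc $|\omega-z|\leq|z|/4$.)

(F2) \cite[Proposition 4.13]{BV} One has $d(m_1\boxplus m_2,m_1'\boxplus m_2')\leq d(m_1,m_1')+d(m_2,m_2')$.

(F3) \cite{BV}, \cite{BNT02} The freely infinitely divisible laws are the measures $\upsilon_{\eta,\rho}$ with transform
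\[
\phi_{\eta,\rho}(z)=\eta+\int\frac{1+xz}{z-x}\rho(dx),
\]
where $\eta\in\R$ and $\rho$ is a finite measure. The map $(\eta,\rho)\mapsto\upsilon_{\eta,\rho}$ is a homeomorphism onto its image. The laws of free L\'evy processes are the families $\{\upsilon_{t\eta,t\rho}:t\geq0\}$.

(F4) \cite{CG}, \cite[Theorem 3.3]{BW} Suppose that $\max_lm_{kl}(|x|>\eps)\to0$ as $k\to\infty$, for all $\eps>0$. If the Fourier transforms of the classical convolutions $*_l\,m_{kl}$ converge to $\xi\mapsto\exp\mathcal G_{\eta,\rho}(e^{i\xi\cdot}-1)$, then $\boxplus_l\,m_{kl}\to\upsilon_{\eta,\rho}$.

(F5) If $A_n,A_n'\in\Hn$ are independent invariant random matrices and the laws of $\mu_{A_n}$ and $\mu_{A_n'}$ are tight, then $d(\mu_{A_n+A'_n},\mu_{A_n}\boxplus\mu_{A'_n})\to0$ in probability. For convergent deterministic spectra this is asymptotic freeness \cite{Vo}, \cite{PV}, in the form of \cite[Theorem 2.1]{BG}. The stated version follows by conditioning on the spectra and using compactness.

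We also recall that a bounded family of measures on $\Pr(\R)$ is tight if and only if its mean measures are tight on $\R$.

\section{The approximating ensembles}

Let $\pi$ be the uniform law on the unit sphere of $\mathbb C^n$. If the jumps have rank one, then by invariance $\nu_n$ is the image of $n\lambda_n(dr)\pi(du)$ under $(r,u)\mapsto ruu^*$, for some L\'evy measure $\lambda_n$ on $\R^*$. In this case
\begin{equation}\label{rank1}
\rho_n=(a_n+b_n)\delta_0+q\lambda_n,\qquad n\kappa_n=nb_n+\rho_n(\R^*).
\end{equation}

\begin{remark}
i) The ensemble of \cite{BG}, \cite{Ca} has $\eta_n=\eta$, $\lambda_n=\lambda$, $a_n+b_n=\sigma^2$ and $b_n=\sigma^2/n$. Hence $v=\sigma^2$.

ii) In the ensemble of \cite{PPR}, $\lambda_n$ is the restriction of $\lambda$ to sets that exhaust $\R^*$, while $a_n+b_n\to\sigma^2$ and $b_n=(a_n+b_n)/n^2$. Its drift is relative to the cutoff $1_{\{|r|\leq1\}}$, as in the eigenvalue equation of that paper, so $\eta_n=\eta-\int(h(r)-r1_{\{|r|\leq1\}})(\lambda-\lambda_n)(dr)\to\eta$. Hence Theorem \ref{T1} c) holds, and $v=0$.
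\end{remark}

\textit{Example}. Let $X^{(n)}$ be the compound Poisson process that adds uniformly distributed projections of rank $r_n$ at rate $n/r_n$. Then $(\eta_n,\rho_n)=(\frac12,\frac12\delta_1)$, the pair of the free Poisson process, and $\kappa_n=r_n/(2n)$. So the functional Marchenko--Pastur theorem holds if and only if $r_n=o(n)$. If $r_n/n\to p>0$, the limit is $((1-p)\delta_0+p\delta_1)^{\boxplus P_t}$, where $P$ is a classical Poisson process of rate $1/p$.

\smallskip
For $m\in\Pr(\R)$ let $\Delta_n(m)$ be the diagonal matrix of the quantiles of $m$ of orders $(j-\frac12)/n$, $1\leq j\leq n$. Then $\mu_{\Delta_n(m)}\to m$.

\begin{proposition}\label{real}
For each admissible quadruple there is an invariant ensemble whose characteristics converge to the triple $(\eta,\rho,K)$ in \eqref{quad}.
\end{proposition}

\begin{proof}
Take $\eta_n=\eta$, $a_n=\rf(\{0\})$, $b_n=b$ and $\nu_n=\nu_n'+\nu_n''$. Here $\nu'_n$ is the rank one L\'evy measure with $\lambda_n=q^{-1}\rf$ on $\R^*$. The measure $\nu''_n$ is the image of $N|_{\{w>\eps\}}\otimes\mathrm{Haar}$ under $(m,U)\mapsto U\Delta_n(m)U^*$, with the zero matrix removed.

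By \eqref{rank1}, $\nu_n'$ contributes $\rf|_{\R^*}$ to $\rho_n$ and a mass $O(1/n)$ to $K_n$. For fixed $\eps$, the contributions of $\nu_n''$ converge to $\int_{w>\eps}qm\,N(dm)$ and $wN|_{\{w>\eps\}}$ by dominated convergence. It remains to let $\eps=\eps_n$ tend to zero slowly enough.
\end{proof}

\section{Estimates for sums of invariant matrices}

For a random matrix $X\in\Hn$ put $\gamma(X)=\E\,\tau g(X)$. Then $\E\,\tau q(X)\leq|\gamma(X)|\leq1$. The next lemma allows $\gamma$ to take the place that one minus the characteristic function has in the classical theory of triangular arrays.

\begin{lemma}\label{key}
Let $X,Y\in\Hn$ be independent, with $Y$ invariant, and let $D=\tau g(X+Y)-\tau g(X)-\tau g(Y)$. Then
\[
|\E D|\leq35|\gamma(X)||\gamma(Y)|,\qquad\E|D|^2\leq35^2|\gamma(X)||\gamma(Y)|.
\]
\end{lemma}

\begin{proof}
Write $r_X=(1+iX)^{-1}=1-ig(X)$ and $P=g(X)g(Y)$. These matrices are contractions. From $1+i(X+Y)=(1+iX)(1+P)(1+iY)$ we get
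\[
r_{X+Y}=r_Y(1+P)^{-1}r_X=r_Y(1-P)r_X+\mathcal E,\qquad\|\mathcal E\|\leq3 .
\]

Use the singular value decomposition to write $P=P_0+P_1$, where $P_1$ carries the singular values greater than $1/2$. Then $\rank P_1\leq4n\|P\|_2^2$. The matrix
\[
\mathcal E_0=r_Y\big[(1+P_0)^{-1}-1+P_0\big]r_X=r_YP_0(1+P_0)^{-1}P_0r_X
\]
satisfies $\|\mathcal E_0\|\leq1/2$ and $|\tau\mathcal E_0|\leq2\|P\|_2^2$. The difference $\mathcal E-\mathcal E_0$ has rank at most $2\rank P_1$ and norm at most $7/2$. Therefore $|\tau\mathcal E|\leq30\|P\|_2^2$.

Now $\tau r_{X+Y}=\tau((1-P)r_Xr_Y)+\tau\mathcal E$ and $r_Xr_Y=1-ig(X)-ig(Y)-P$. Expanding, we find
\begin{equation}\label{D}
D=-2i\,\tau(g(X)g(Y))-\tau(g(X)^2g(Y))-\tau(g(X)g(Y)^2)+i\,\tau(P^2+\mathcal E).
\end{equation}
The last term has modulus at most $31\|P\|_2^2$, and so $|D|\leq35\|P\|_2$.

By invariance, $\E f(Y)=(\E\,\tau f(Y))\In$ for bounded $f$. Hence $\E\,\tau(f_1(X)f_2(Y))=\E\,\tau f_1(X)\cdot\E\,\tau f_2(Y)$. Since $|g^2|=q$, each of the first three traces in \eqref{D} has a mean of modulus at most $|\gamma(X)||\gamma(Y)|$. The same is true of $\|P\|_2^2=\tau(q(X)q(Y))$. Both bounds follow.
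\end{proof}

\begin{lemma}\label{sums}
Let $Y_1,\dots,Y_k\in\Hn$ be independent and invariant, with sum $S$. Put $s=\sum_j|\gamma(Y_j)|$ and $\kappa=\sum_j\E|\tau g(Y_j)|^2$. Then, with an absolute constant $C$,
\[
|\gamma(S)|\leq Cs,\qquad\Big|\gamma(S)-\sum_j\gamma(Y_j)\Big|\leq Cs^2,\qquad\E|\tau g(S)|^2\leq C(s^2+\kappa).
\]
\end{lemma}

\begin{proof}
Let $S_j$ be the partial sums, and let $D_j$ be the variable $D$ of Lemma \ref{key} for the pair $S_{j-1},Y_j$. Since $|\gamma|\leq1$, we have $|\gamma(S_j)|\leq|\gamma(S_{j-1})|+36|\gamma(Y_j)|$. Thus $|\gamma(S_j)|\leq36s$. A second use of Lemma \ref{key} gives $\sum|\E D_j|\leq Cs^2$ and $\sum\E|D_j|^2\leq Cs^2$. This proves the first two bounds.

Let $D'_j=\E[D_j\mid Y_1,\dots,Y_{j-1}]$. Lemma \ref{key} with a deterministic $X$ yields $|D'_j|\leq35|\tau g(S_{j-1})||\gamma(Y_j)|$. Write
\[
\tau g(S_j)=\sum_{l\leq j}\tau g(Y_l)+\sum_{l\leq j}(D_l-D'_l)+\sum_{l\leq j}D'_l .
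\]
The first sum has independent terms and the second is a martingale. Hence $z=\max_j\|\tau g(S_j)\|_{L^2(\PP)}$ satisfies $z\leq s+\sqrt\kappa+Cs+35sz$. This gives the third bound if $s\leq1/70$. For larger $s$ it follows from $|\tau g|\leq1$.
\end{proof}

\begin{lemma}\label{levy}
Let $X$ be an invariant L\'evy process in $\Hn$ with characteristics $(\eta,\rho,K)$. Let $\kappa$ be the mass of $K$, and let $\zeta=\mathcal G_{\eta,\rho}\,g=\eta-i\rho(\R)$. Then, with an absolute constant $C$, for all $t,\delta>0$,
\begin{gather}
|\gamma(X_t)-t\zeta|\leq Ct^2|\zeta|^2,\label{short}\\
\PP\Big(\sup_{s\leq t}|X_s|_0>\delta\Big)\leq C\delta^{-6}(t^2|\zeta|^2+t\kappa).\label{max}
\end{gather}
\end{lemma}

\begin{proof}
Apply Lemma \ref{sums} to $k$ increments of length $t/k$, and let $k\to\infty$ using \eqref{gen}. This gives \eqref{short} and $\E|\tau g(X_t)|^2\leq C(t^2|\zeta|^2+t\kappa)$. Etemadi's maximal inequality, whose proof uses only subadditivity and symmetry of $|\cdot|_0$, bounds the left side of \eqref{max} by $3\sup_{s\leq t}\PP(|X_s|_0>\delta/3)$. Now use \eqref{kyfan} and Chebyshev's inequality.
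\end{proof}

We shall also need the effect of recentering a measure.

\begin{lemma}\label{center}
Let $f\in\mathcal C$, $m\in\Pr(\R)$ and $c=\la m,h\ra$. Then, with a constant depending only on $f$,
\[
\la m,f(\cdot-c)\ra=\la m,f\ra-cf'(0)-\tfrac12c^2f''(0)+O\big(|c|\la m,q\ra\big).
\]
In particular, $|\la m,g(\cdot-c)\ra|\leq C\la m,q\ra$.
\end{lemma}

\begin{proof}
For $\psi=f'$ and $\psi=f''$ we have $|\psi-\psi(0)-\psi'(0)h|\leq Cq$, so $\la m,\psi\ra=\psi(0)+c\psi'(0)+O(\la m,q\ra)$. Insert this into Taylor's formula
\[
\la m,f(\cdot-c)\ra=\la m,f\ra-c\la m,f'\ra+\tfrac12c^2\la m,f''\ra+O(|c|^3),
\]
and use $c^2\leq\la m,q\ra$. For the last claim, note that $\la m,g\ra-c=-i\la m,q\ra$.
\end{proof}

\section{Convergence of the measure-valued processes}

\subsection{Deterministic limits}

\begin{proposition}\label{array}
For each $n$ let $(Y_{nj})_j$ be a finite family of independent invariant matrices in $\Hn$, with sum $S_n$. Suppose that $\sum_j|\gamma(Y_{nj})|$ is bounded and that
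\[
\sum_j\E\,\tau h(Y_{nj})\to\eta,\qquad\rho_n':=\sum_jq\,\E\mu_{Y_{nj}}\to\rho,\qquad\sum_j\E|\tau g(Y_{nj})|^2\to0 .
\]
Then $\mu_{S_n}\to\upsilon_{\eta,\rho}$ in probability.
\end{proposition}

\begin{proof}
(i) For $y\geq1$ put $g_y(x)=g(x/y)$ and $k_y(x)=(1+ixy)/(iy-x)$. Then
\[
yg_y=h+qk_y,\qquad|k_y(x)|\leq\min(y,1+|x|).
\]
It follows that $|\la m,g_y\ra|\leq2|\la m,g\ra|$ for all $m$, and that $\sum_j\gamma(Y_{nj}/y)\to\phi_{\eta,\rho}(iy)/y$. Moreover,
\[
\sum_j|\gamma(Y_{nj}/y)|\leq y^{-1}\big(C+\la\rho'_n,|k_y|\ra\big),
\]
which tends to $0$ as $y\to\infty$, uniformly in $n$. By Lemma \ref{sums}, $\E\,\tau q(S/y)\to0$ uniformly over all sums $S$ of subfamilies. The laws of the spectral measures of all these sums are therefore tight. Let $\Xi$ be a limit in law of $\mu_{S_n}$ along a subsequence. We must show that $\Xi=\upsilon_{\eta,\rho}$.

(ii) Fix $k$. Since $\max_j|\gamma(Y_{nj})|\to0$, the $n$th family can be split into $k$ blocks, on each of which $\sum|\gamma(Y_{nj})|\leq C/k+o(1)$. Along a further subsequence, the spectral measures of the block sums converge in law to independent random measures $\Xi_{k1},\dots,\Xi_{kk}$. By (F5), $\boxplus_l\,\Xi_{kl}$ has the law of $\Xi$.

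Apply Lemma \ref{sums} to the matrices $Y_{nj}/y$ in each block, and let $n\to\infty$. We obtain
\[
\Big|\sum_l\E\la\Xi_{kl},g_y\ra-\frac{\phi_{\eta,\rho}(iy)}y\Big|\leq\frac Ck,\qquad\E|\la\Xi_{kl},g_y\ra|^2\leq\frac C{k^2}.
\]
Put $\eta^k=\sum_l\la\Xi_{kl},h\ra$ and $\rho^k=\sum_lq\,\Xi_{kl}$. By independence,
\[
\E|\phi_{\eta^k,\rho^k}(iy)-\phi_{\eta,\rho}(iy)|^2\leq Cy^2/k,\qquad\E\sum_lw(\Xi_{kl})\leq C/k.
\]

(iii) Realize these variables on one probability space and let $k$ run through the powers of $2$. Almost surely, $\sum_lw(\Xi_{kl})\to0$ and $\phi_{\eta^k,\rho^k}(iy)\to\phi_{\eta,\rho}(iy)$ for all rational $y\geq1$. Since $k_1\equiv-i$, we get $\eta^k\to\eta$ and $\rho^k(\R)\to\rho(\R)$. Each $k_y$ is continuous on $\R\cup\{\infty\}$. By uniqueness of the Nevanlinna representation, every limit point of $\rho^k$ on this compact space equals $\rho$. Hence $\rho^k\to\rho$.

For $f(x)=e^{i\xi x}-1$ we now have
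\[
\sum_l\la\Xi_{kl},f\ra=\mathcal G_{\eta^k,\rho^k}f\to\mathcal G_{\eta,\rho}f,\qquad\sum_l|\la\Xi_{kl},f\ra|^2\leq C_\xi\sum_lw(\Xi_{kl})\to0 .
\]
Thus $\prod_l(1+\la\Xi_{kl},f\ra)\to\exp\mathcal G_{\eta,\rho}f$. The array is infinitesimal by \eqref{wq}, so (F4) gives $\boxplus_l\,\Xi_{kl}\to\upsilon_{\eta,\rho}$ almost surely. Each term of this sequence has the law of $\Xi$, which proves the claim.
\end{proof}

\begin{proposition}\label{det}
Let $\{X^{(n)}\}$ be an invariant ensemble with $\eta_n\to\eta$, $\rho_n\to\rho$ and $\kappa_n\to0$. Let $W_n$ be invariant and independent of $X^{(n)}$, and suppose that the laws of $\mu_{W_n}$ are tight. Then, for every $T>0$,
\[
\sup_{t\leq T}d\big(\mu_{X^{(n)}_t+W_n},\upsilon_{t\eta,t\rho}\boxplus\mu_{W_n}\big)\to0\qquad\text{in probability.}
\]
\end{proposition}

\begin{proof}
Fix $t$ and write $X^{(n)}_t$ as a sum of $k_n$ increments of equal length. By \eqref{gen}, Proposition \ref{array} applies with the pair $(t\eta,t\rho)$ if $k_n$ grows fast enough. Together with (F5), this gives the convergence at time $t$.

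Divide $[0,T]$ into $k$ equal intervals. By \eqref{max}, the probability that $X^{(n)}$ moves by more than $\delta$ in $|\cdot|_0$ from the left endpoint of one of them is at most $C\delta^{-6}(1/k+\kappa_n)$. Let $n\to\infty$ and then $k\to\infty$, and use \eqref{kyfan}, (F2) and (F3).
\end{proof}

\subsection{Random limits}

\begin{proposition}\label{exist}
For an admissible quadruple, $M^\eps$ converges locally uniformly in probability to a process $M$ with paths in $\mathcal D(\R_+,\Pr(\R))$. At each fixed time, $M$ is almost surely continuous.
\end{proposition}

\begin{proof}
Let $0<\eps'<\eps$. The restriction $N'$ of $N$ to $\{\eps'<w\leq\eps\}$ is finite by \eqref{wq}. Put $\theta=\int\la m,q\ra N'(dm)$. We have $M_t^{\eps'}=M_t^\eps\boxplus V_t$, where $V_t$ is the free convolution of the marks $m_s$, $s\leq t$, that lie in this set, shifted by $-t\int\la m,h\ra N'(dm)$.

With the same marks and independent Haar unitaries $U_s$, form the invariant L\'evy process
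\[
\sum_{s\leq t}U_s\Delta_n(m_s)U_s^*-t\int\tau h(\Delta_n(m))\,N'(dm)\,\In .
\]
It has $\eta_n=0$ and $\kappa_n\leq\rho_n(\R)\to\theta$. There are finitely many marks up to time $T$, so by (F5) its spectral process converges to $V$ uniformly on $[0,T]$ in probability. Hence (F2), \eqref{kyfan} and \eqref{max} give
\[
\PP\Big(\sup_{t\leq T}d(M^{\eps'}_t,M^\eps_t)>\delta\Big)\leq\PP\Big(\sup_{t\leq T}d(V_t,\delta_0)>\delta\Big)\leq C\delta^{-6}(T^2\theta^2+T\theta).
\]
As $\eps\downarrow0$, $\theta\to0$ uniformly in $\eps'$. Since $d$ is complete, $M^\eps$ converges. Both path properties pass to locally uniform limits.
\end{proof}

\begin{proposition}\label{suff}
If $(\eta_n,\rho_n,K_n)\to(\eta,\rho,K)$, then \eqref{quad} defines an admissible quadruple, and $\mu^{(n)}\to M$ in law in $\mathcal D(\R_+,\Pr(\R))$.
\end{proposition}

\begin{proof}
(i) \emph{Decomposition.} Put $b=K(\{\delta_0\})$, and $N=w^{-1}K$ outside $\delta_0$. We only use values $\eps>0$ with $K(w=\eps)=0$. For these, the restrictions of $N_n$ to $\{w>\eps\}$ converge to that of $N$. Hence
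\[
c_{n,\eps}:=\int_{w>\eps}\la m,h\ra\,dN_n\to c_\eps,\qquad\rho_n^\eps:=\int_{w>\eps}qm\,dN_n\to\rho^\eps:=\int_{w>\eps}qm\,dN .
\]
Since $\rho^\eps\leq\rho$, the measure $\rho^0=\int qm\,dN$ is finite. Choose $\eps_n\to0$ so slowly that $\rho_n^{\eps_n}\to\rho^0$ and $K_n(w\leq\eps_n)\to b$. Define
\begin{align*}
F^{n,\eps}_t&=\int_0^t\!\!\int_{w(\mu_Y)>\eps}Y\,J(ds,dY)-tc_{n,\eps}\In,\\
S^{(n)}_t&=\sqrt{b_n}B_t+\int_0^t\!\!\int_{w(\mu_Y)\leq\eps_n}\tau h(Y)\,\widetilde J(ds,dY),
\end{align*}
and $A^{(n)}=X^{(n)}-F^{n,\eps_n}-S^{(n)}\In$.

(ii) \emph{The scalar part.} The centered L\'evy process $S^{(n)}$ has jumps bounded by $\sqrt{\eps_n}$. By \eqref{wq},
\[
\operatorname{Var}S^{(n)}_1=K_n(w\leq\eps_n)-\int_{w\leq\eps_n}\la m,q\ra^2dN_n=K_n(w\leq\eps_n)+O(\sqrt{\eps_n})\to b .
\]
Thus $S^{(n)}$ converges in law, as a process, to $\sqrt bB$.

(iii) \emph{The free part.} The invariant L\'evy process $A^{(n)}$ has Gaussian part $\sqrt{a_n}H$ and jumps $Y-\tau h(Y)\In$, where $w(\mu_Y)\leq\eps_n$. Its compensated integrand $h(Y)-\tau h(Y)\In$ is traceless. The first limit in \eqref{gen} for this process is therefore
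\[
\eta_nf'(0)+\frac{a_n}2f''(0)+\int_{w\leq\eps_n}\big\la m,f(\cdot-\la m,h\ra)\big\ra\,N_n(dm).
\]
By Lemma \ref{center} this equals
\[
\mathcal G_{\eta_n,\rho_n-\rho_n^{\eps_n}}f-\tfrac12f''(0)\operatorname{Var}S^{(n)}_1+O(\sqrt{\eps_n}).
\]
It tends to $\mathcal G_{\eta,\rf}f$, where $\rf=\rho-\rho^0-b\delta_0$. Take $f=h$, and then $f=q\varphi$ with $\varphi$ smooth and bounded together with its derivatives. This shows that $\rf\geq0$ and that the first two characteristics of $A^{(n)}$ converge to $(\eta,\rf)$. By Lemma \ref{center} again, the mass of the third is at most $C\int_{w\leq\eps_n}\la m,q\ra^2dN_n\to0$. So the quadruple is admissible, and Proposition \ref{det} applies to $A^{(n)}$.

(iv) \emph{The large jumps.} Fix $\eps$. Once $\eps_n<\eps$, the process $F^{n,\eps}$ is independent of $(A^{(n)},S^{(n)})$. Let $Y_1,Y_2,\dots$ be its jumps and $T_1,T_2,\dots$ its jump times. The jump rate converges to $N(w>\eps)$, so the number of jumps in $[0,T]$ is tight. If $N(w>\eps)>0$, the laws of the $\mu_{Y_j}$ converge. Otherwise, with probability tending to one, there is no jump in $[0,T]$.

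Apply Proposition \ref{det} to $A^{(n)}$ with $W_n=Y_1+\dots+Y_j$, for each fixed $j\geq0$ (only $j=0$ if $N(w>\eps)=0$). By (F5) and the translation invariance of $d$, the uniform distance on $[0,T]$ between the spectral process of $A^{(n)}+S^{(n)}\In+F^{n,\eps}$ and
\[
M^{n,\eps}_t=\upsilon_{t\eta,t\rf}\boxplus\delta_{S^{(n)}_t-tc_{n,\eps}}\boxplus\bigbox_{T_j\leq t}\mu_{Y_j}
\]
tends to zero in probability. The process $S^{(n)}$ and the marked Poisson process $(T_j,\mu_{Y_j})_j$ are independent, and both converge in law. Skorohod's representation theorem and (F2) then show that $M^{n,\eps}\to M^\eps$ in law in $\mathcal D(\R_+,\Pr(\R))$.

(v) \emph{The remainder.} The part of $X^{(n)}$ omitted in (iv) is $F^{n,\eps_n}-F^{n,\eps}$. This is an invariant L\'evy process whose first characteristic is $0$ and whose second is $\rho_n^{\eps_n}-\rho_n^\eps$. The mass of the latter tends to $(\rho^0-\rho^\eps)(\R)$. Hence \eqref{max} gives
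\[
\lim_{\eps\downarrow0}\limsup_{n\to\infty}\PP\Big(\sup_{t\leq T}|F^{n,\eps_n}_t-F^{n,\eps}_t|_0>\delta\Big)=0 .
\]
The result follows from \eqref{kyfan}, Proposition \ref{exist} and the approximation theorem for weak convergence \cite[Theorem 3.2]{Bi}.
\end{proof}

\section{Tightness of the characteristics and characterization of the limit}

\begin{proposition}\label{tight}
If the laws of $\mu^{(n)}_1$ are tight, then the sequence $(\eta_n,\rho_n,K_n)$ is relatively compact.
\end{proposition}

\begin{proof}
Let $W^{(n)}$ be the difference of two independent copies of $X^{(n)}$. For the process $W^{(n)}/y$, the number $\zeta$ of Lemma \ref{levy} equals $-2iQ_n(y)$, where
\[
Q_n(y)=\mathcal G_{\eta_n,\rho_n}\,q(\cdot/y)=\int\frac{1+x^2}{y^2+x^2}\,\rho_n(dx).
\]
By \eqref{short} there is an absolute constant $c_0>0$ such that
\begin{equation}\label{lower}
|\gamma(W_1^{(n)}/y)|\geq Q_n(y)\qquad\text{whenever }Q_n(y)\leq c_0 .
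\end{equation}

The hypothesis implies that $|X^{(n)}_1/y|_0\to0$ in probability as $y\to\infty$, uniformly in $n$. Fix $c\in(0,c_0)$. By subadditivity and \eqref{kyfan}, there is $y_0\geq1$ such that $|\gamma(W^{(n)}_1/y)|<c$ for all $n$ and all $y\geq y_0$. By \eqref{lower}, $Q_n$ does not take the value $c$ on $[y_0,\infty)$. Since $Q_n$ is continuous and vanishes at infinity, $Q_n(y_0)<c$. Consequently
\[
\rho_n(\R)\leq y_0^2c,\qquad\rho_n(|x|>y_0)\leq2c\qquad\text{for all }n.
\]
Thus $(\rho_n)$ is bounded and tight. So is $(K_n)$, because $\kappa_n\leq\rho_n(\R)$ and $\int m(|x|>y)K_n(dm)\leq2\rho_n(|x|>y)$ for $y\geq1$.

Finally, take a subsequence along which $\rho_n$ and $K_n$ converge. Proposition \ref{suff}, applied to $X^{(n)}_t-t\eta_n\In$, shows that the translates of $\mu_1^{(n)}$ by $-\eta_n$ have tight laws. Hence $\eta_n$ is bounded along that subsequence.
\end{proof}

It remains to recover the quadruple from the law of $M_1$. The transform $\phi_{M_1}$ is defined only on a random cone, so we replace it by an inverse Laplace transform. For freely infinitely divisible laws, a Laplace transform relating the free and classical cumulant transforms appears in \cite{BNT04}. The next lemma covers arbitrary laws.

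\begin{lemma}\label{lin}
There is a continuous injective map $L:\Pr(\R)\to\mathbb C^{\mathbb Q}$ such that $L(m\boxplus m')=L(m)+L(m')$ and $L(\delta_a)=aL(\delta_1)$.
\end{lemma}

\begin{proof}
Take $y_0\geq1$ as in (F1), and $c>y_0^2$. If $\operatorname{Re}p\geq c$, then $|\arg\sqrt p|<\pi/4$ and $\operatorname{Re}\sqrt p\geq\sqrt c$, so $i\sqrt p\in\Gamma_{y_0}$. Thus $p^{-2}\phi_m(i\sqrt p)$ is analytic in this half-plane and bounded by $|p|^{-3/2}$. For $\xi\in\R$ put
\[
L_\xi(m)=\frac1{2\pi i}\int_{\operatorname{Re}p=c}e^{\xi p}\,\phi_m(i\sqrt p)\,\frac{dp}{p^2},
\]
and let $L=(L_\xi)_{\xi\in\mathbb Q}$. By Cauchy's theorem the integral does not depend on $c$. Additivity follows from (F1) on taking $c$ large. Continuity follows from (F1) and dominated convergence.

The function $\xi\mapsto e^{-c\xi}L_\xi(m)$ is the Fourier transform of an integrable continuous function. Its values on $\mathbb Q$ therefore determine $\phi_m$ on a curve, and hence determine $m$. The last property holds because $\phi_{\delta_a}\equiv a$.
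\end{proof}

\begin{proposition}\label{uniq}
The law of $M_1$ determines $(\eta,\rf,b,N)$.
\end{proposition}

\begin{proof}
Let $L_F$ be the projection of $L$ on a finite set $F$ of coordinates. By Lemma \ref{lin},
\[
L_F(M_1)=L_F(\upsilon_{\eta,\rf})+\sqrt bB_1L_F(\delta_1)+V,
\]
where $V$ is the limit in probability of
\[
V_\eps=\sum_{s\leq1,\ w(m_s)>\eps}L_F(m_s)-c_\eps L_F(\delta_1).
\]
The vector $V$ is infinitely divisible and independent of $B$, and its law depends only on $N$.

Let $\Pi_F$ be the image of $N$ under $L_F$, with the origin removed. By monotone convergence, the characteristic function of $V$ has modulus $\exp\int(\cos(\theta\cdot x)-1)\Pi_F(dx)$. This function of $\theta$ is continuous and has no zeros, so $\Pi_F$ integrates $1\wedge|x|^2$. The sums in $V_\eps$, compensated in the usual way, therefore converge, and they differ from $V_\eps$ by constants. Hence $V$ has L\'evy measure $\Pi_F$ and no Gaussian part.

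By uniqueness of the classical L\'evy triplet, the law of $M_1$ determines all the measures $\Pi_F$. It also determines $b$, because $L(\delta_1)\neq0$. On each set $\{x\in\mathbb C^{\mathbb Q}:|x_\xi|>1/j\}$, the image of $N$ under $L$ is then a finite measure with known finite-dimensional marginals. These countably many sets cover $\mathbb C^{\mathbb Q}\setminus\{0\}$, so the image is determined. A continuous injection between Polish spaces maps Borel sets to Borel sets, so $N$ is determined.

The law of $L_F(M_1)-L_F(\upsilon_{\eta,\rf})$ is now known for each $F$. This determines $L(\upsilon_{\eta,\rf})$, and hence $(\eta,\rf)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
The first two assertions are Propositions \ref{exist} and \ref{uniq}. By Proposition \ref{suff}, c) implies b) with the stated limit. It also implies a), since $M$ is almost surely continuous at time $1$. The final assertion follows from Proposition \ref{real}.

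Assume a). By Proposition \ref{tight} the characteristics are relatively compact. By Proposition \ref{suff}, each limit point gives a quadruple for which the law of $M_1$ is the limit in a). By Proposition \ref{uniq} and \eqref{quad} there is only one such limit point, so c) holds.

If b) holds, then $\mu^{(n)}_t$ converges in law for some $t>0$. The preceding argument applies to the ensemble $s\mapsto X^{(n)}_{ts}$, whose characteristics are $(t\eta_n,t\rho_n,tK_n)$. Again c) follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
Proposition \ref{det} with $W_n=0$ shows that c) implies b), and b) clearly implies a). Under a), the characteristics converge by Theorem \ref{T2}. The limiting quadruple gives the same law of $M_1$ as $(\eta,\rho,0,0)$, so the two coincide. This is c).

If $\rank Y\leq r_n$, the Cauchy--Schwarz inequality gives $|\tau g(Y)|^2\leq(r_n/n)\tau q(Y)$. Hence $0\leq\kappa_n-b_n\leq(r_n/n)\rho_n(\R)$, which proves the last assertion.
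\end{proof}

\section{Large deviations of the measure-valued processes}

We work under the assumptions of Theorem \ref{T3} a), except in the proof of part c). By \eqref{rank1} and the portmanteau theorem, $v\geq0$. Moreover,
\begin{equation}\label{vlim}
nb_n-a_n-b_n=n\kappa_n-\rho_n(\R)\to v-\sigma^2 .
\end{equation}

Write the jumps as $r_su_su_s^*$. The points $(s,r_s)$ form a Poisson measure of intensity $n\,ds\,\lambda_n(dr)$, and the $u_s$ are independent marks with law $\pi$. Define
\begin{align*}
\chi^{(n)}_t&=\eta_nt+\sqrt{b_n}B_t+\int_0^t\!\!\int\tau h(Y)\,\widetilde J(ds,dY),\\
R^{(n)}&=a_n\,ds\otimes\delta_0+\frac1n\sum_{s\leq T}q(r_s)\delta_{(s,r_s)} .
\end{align*}
For a measure $R$ on $[0,T]\times\R$ let $R_t=R([0,t]\times\cdot)$. We shall show that $\mu^{(n)}_t$ is superexponentially close to the freely infinitely divisible law with the random pair $(\chi^{(n)}_t,R^{(n)}_t)$.

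Let $\mathcal T_n$ be the grid of mesh $Tn^{-7}$ in $[0,T]$, and let $\bar\chi^{(n)}$ be the linear interpolation of $\chi^{(n)}$ on $\mathcal T_n$. We regard $(\bar\chi^{(n)},R^{(n)})$ as an element of $\mathcal X=C_0[0,T]\times\mathcal M_+([0,T]\times\R)$. The first factor consists of the continuous functions vanishing at $0$, with the uniform norm. The second consists of the finite measures, with the weak topology. For a path $x$ in a metric space, $\osc(x,t)$ is the supremum of the distances between $x_s$ and $x_{s'}$ over $s,s'\in[0,T]$ with $|s-s'|\leq t$.

The next result is a variant of the classical sample path large deviation principle for L\'evy processes; compare \cite{dA}.

\begin{proposition}\label{scalar}
The pairs $(\bar\chi^{(n)},R^{(n)})$ are exponentially tight, and they satisfy the large deviation principle in $\mathcal X$ with speed $n$. The good rate function $\mathcal J(\chi,R)$ is the least cost \eqref{cost} of a pair $(\alpha,\beta)$ such that $(\chi_t,R_t)$ equals \eqref{tilt} for all $t$.
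\end{proposition}

\begin{proof}
(i) \emph{Exponential moments.} For bounded Borel functions $\theta(s)$ and $f(s,x)$, the exponential formula for Poisson measures gives
\[
\frac1n\log\E\exp n\Big(\int\theta\,d\chi^{(n)}+\la R^{(n)},f\ra\Big)=\int_0^T\Lambda_n(\theta(s),f(s,\cdot))\,ds,
\]
where
\[
\Lambda_n(\theta,f)=\theta\eta_n+a_nf(0)+\tfrac12nb_n\theta^2+\int(e^{\theta h+qf}-1-\theta h)\,d\lambda_n .
\]
Let $f$ be bounded and continuous. Then so is $\psi=(e^{\theta h+qf}-1-\theta h)/q$, with $\psi(0)=f(0)+\theta^2/2$. The last integral equals $\la\rho_n,\psi\ra-(a_n+b_n)\psi(0)$. By \eqref{vlim} and $b_n\to0$, $\Lambda_n(\theta,f)$ converges, locally uniformly in $\theta$, to
\[
\Lambda(\theta,f)=\theta\eta+\sigma^2f(0)+\tfrac12v\theta^2+\int(e^{\theta h+qf}-1-\theta h)\,d\lambda .
\]

(ii) \emph{Exponential tightness.} Since $(\rho_n)$ is bounded and tight, there is a continuous $V\geq1$ that tends to infinity at infinity and satisfies $\sup_n\la\rho_n,e^V\ra<\infty$. By convexity, $e^{qV}-1\leq qe^V$. Hence $\E\exp(n\la R^{(n)},V\ra)\leq e^{Cn}$. The sets $\{R:\la R,V\ra\leq k\}$ are compact, so $R^{(n)}$ is exponentially tight.

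For $\theta>0$, Doob's inequality gives $\PP(\sup_{s\leq t}|\chi^{(n)}_s|>\delta)\leq2e^{-n(\theta\delta-C_\theta t)}$. A union bound over intervals then gives
\[
\lim_{t\downarrow0}\limsup_{n\to\infty}\frac1n\log\PP\big(\osc(\bar\chi^{(n)},t)>\delta\big)=-\infty\qquad\text{for all }\delta>0.
\]
By the Arzel\`a--Ascoli theorem, $\bar\chi^{(n)}$ is exponentially tight.

(iii) \emph{The principle.} We use \cite[Corollary 4.6.14]{DZ}. It states that an exponentially tight family in a locally convex Hausdorff space satisfies the large deviation principle if its limiting logarithmic Laplace transform exists, is finite and is G\^ateaux differentiable. The good rate function is then the Legendre transform.

Embed $\mathcal X$ as a closed subset of the corresponding space with signed measures. The continuous linear forms are $\int\theta\,d\chi+\la R,f\ra$, with $\theta$ of bounded variation and $f$ bounded and continuous. We have $\int\theta\,d\bar\chi^{(n)}=\int\theta_n\,d\chi^{(n)}$, where the averages $\theta_n$ of $\theta$ over the cells of $\mathcal T_n$ converge to $\theta$ boundedly and almost everywhere. By (i), the limiting transform is $\int_0^T\Lambda(\theta(s),f(s,\cdot))ds$, which is finite and G\^ateaux differentiable. So the principle holds with
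\[
\mathcal J(\chi,R)=\sup_{\theta,f}\Big\{\int\theta\,d\chi+\la R,f\ra-\int_0^T\Lambda(\theta(s),f(s,\cdot))\,ds\Big\}.
\]

(iv) \emph{The rate function.} By bounded approximation almost everywhere for $R+ds\otimes\rho$, we may let $f$ range over all bounded Borel functions. Taking $\theta=0$ and multiples of indicators shows that $\mathcal J=\infty$ unless $R=\sigma^2ds\otimes\delta_0+q\beta\,ds\otimes\lambda$ for some $\beta\geq0$. For such $R$ the expression in braces is
\[
\int\theta\,d\chi-\int\big(\eta\theta+\tfrac12v\theta^2\big)ds+\iint\big[qf\beta-e^{\theta h+qf}+1+\theta h\big]d\lambda\,ds .
\]
The last integrand is concave in $f$ and integrable for $f=0$. Its maximum is $\ell(\beta)-\theta h(\beta-1)$, attained at $f^*=(\log\beta-\theta h)/q\in[-\infty,\infty)$. Truncate $f^*$ at $\pm k$ and use monotone convergence. The supremum over $f$ is then seen to be the integral of this maximum.

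With $\theta=0$ we get $\iint\ell(\beta)\leq\mathcal J$. If this integral is finite, then $h(\beta-1)$ is integrable, and
\[
\mathcal J(\chi,R)=\iint\ell(\beta)\,d\lambda\,ds+\sup_\theta\Big\{\int\theta\,dc-\frac v2\int\theta^2ds\Big\},
\]
where $c_t=\chi_t-t\eta-\int_0^t\!\int h(\beta-1)\,d\lambda\,ds$. By the Riesz representation theorem, the supremum is the least value of $\frac12\int\alpha^2$ over $\alpha\in L^2$ with $c_t=\sqrt v\int_0^t\alpha\,ds$. It is infinite if there is no such $\alpha$.
\end{proof}

Once the scalar data are fixed, deviations of the spectrum have a cost of order at least $n^2$. The use of concentration of measure for this purpose follows \cite{GZ} and \cite{Ca}.

\begin{lemma}\label{quenched}
Let $c_n\geq0$ and $r_{nj}\in\R^*$ be deterministic, and suppose that the finite measures $\Theta_n=c_n\delta_0+n^{-1}\sum_jq(r_{nj})\delta_{r_{nj}}$ converge to $\Theta$. With $H_1$ and the vectors $u_j$ of law $\pi$ all independent, put
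\[
W_n=\sqrt{c_n}H_1+\sum_jY_{nj},\qquad Y_{nj}=r_{nj}u_ju_j^*-n^{-1}h(r_{nj})\In .
\]
Then for each $\delta>0$ there is $c>0$ such that $\PP(d(\mu_{W_n},\upsilon_{0,\Theta})>\delta)\leq e^{-cn^2}$ for large $n$.
\end{lemma}

\begin{proof}
The series converges almost surely. Indeed, $\sum_jr_{nj}^2<\infty$, the matrices $u_ju_j^*-n^{-1}\In$ are centered, and $\sum_j|r_{nj}-h(r_{nj})|<\infty$. By Lemma \ref{center}, for $f\in\mathcal C$,
\[
\tau f(Y_{nj})=n^{-1}\big(f(r_{nj})-f'(0)h(r_{nj})\big)+O\big(n^{-2}q(r_{nj})\big),\qquad|\tau g(Y_{nj})|\leq Cq(r_{nj})/n .
\]
Cut the series after sufficiently many terms, and split $\sqrt{c_n}H_1$ into sufficiently many increments. Proposition \ref{array} then shows that $\mu_{W_n}\to\upsilon_{0,\Theta}$ in probability.

Every neighborhood of $\upsilon_{0,\Theta}$ contains one defined by finitely many smooth compactly supported test functions. It therefore suffices to bound $\PP(|\tau f(W_n)-\la\upsilon_{0,\Theta},f\ra|>\eps)$ for one such real $f$. We may assume that its Lipschitz constant and total variation are at most $1$.

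Choose $y\geq1$ with $\sup_n\Theta_n(|x|>y)\leq\eps/16$. Let $W'_n$ be obtained from $W_n$ by deleting the matrices $r_{nj}u_ju_j^*$ with $|r_{nj}|>y$. There are at most $\eps n/8$ of them, so $|\tau f(W_n)-\tau f(W'_n)|\leq\eps/8$ by interlacing. In particular, $|\E\,\tau f(W_n')-\la\upsilon_{0,\Theta},f\ra|\leq\eps/4$ for large $n$.

Lidskii's inequality gives $|\tau f(A)-\tau f(A')|\leq\tau|A-A'|$. Hence $\tau f(W'_n)$ is Lipschitz in $u_j$ with constant $2|r_{nj}|/n$. It is Lipschitz in the standard Gaussian coordinates of $H_1$ with constant $\sqrt{c_n/(n^2-1)}$. A centered $1$-Lipschitz function $F$ satisfies $\log\E e^{\theta F}\leq C\theta^2/n$ under $\pi$, and $\log\E e^{\theta F}\leq\theta^2/2$ under a standard Gaussian law \cite{Le}. Apply these bounds successively to the increments of the Doob martingale of $\tau f(W'_n)$. We obtain
\[
\log\E e^{\theta(\tau f(W'_n)-\E\tau f(W'_n))}\leq\frac{C\theta^2}{n^2}\Big(c_n+\frac1n\sum_{|r_{nj}|\leq y}r_{nj}^2\Big)\leq\frac{C\theta^2}{n^2}(1+y^2)\Theta_n(\R).
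\]
Thus a deviation of $\tau f(W'_n)$ from its mean by more than $\eps/2$ has probability at most $2e^{-cn^2}$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
a) (i) \emph{Contraction.} Define the Borel map $\Phi:\mathcal X\to\mathcal D([0,T],\Pr(\R))$ by $\Phi(\chi,R)_t=\upsilon_{\chi_t,R_t}$. If $\mathcal J(\chi,R)<\infty$, then $R$ charges no set $\{t\}\times\R$. So $(\chi^k,R^k)\to(\chi,R)$ and $t_k\to t$ imply $(\chi^k_{t_k},R^k_{t_k})\to(\chi_t,R_t)$. By (F3), $\Phi(\chi,R)$ is a continuous path, and $\Phi$ is continuous at $(\chi,R)$ even for uniform convergence.

The contraction principle requires continuity only at the points of finite rate \cite[Theorem 4.2.1 and the remarks following it]{DZ}. Hence $\hat\mu^{(n)}=\Phi(\bar\chi^{(n)},R^{(n)})$ satisfies the large deviation principle with good rate function $\mathcal I_v$. The level sets of $\mathcal I_v$ consist of continuous paths and are compact for uniform convergence.

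Call a sequence of events \emph{negligible} if $n^{-1}$ times the logarithm of their probabilities tends to $-\infty$. Exponentially equivalent sequences satisfy the same principle \cite[Theorem 4.2.13]{DZ}. It thus remains to show that $\{\sup_{t\leq T}d(\mu^{(n)}_t,\hat\mu^{(n)}_t)>3\delta\}$ is negligible for each $\delta>0$.

(ii) \emph{Grid points.} The compensators in \eqref{LI} and in $\chi^{(n)}\In$ cancel, so
\[
X^{(n)}_t-\chi^{(n)}_t\In=\sqrt{a_n}H_t+\sum_{s\leq t}\big(r_su_su_s^*-n^{-1}h(r_s)\In\big).
\]
Given $B$ and the points $(s,r_s)$, this is a matrix of the type in Lemma \ref{quenched}, with $\Theta_n=R^{(n)}_t$. If $\mathcal K$ is a compact set of measures, then $\{R_t:R\in\mathcal K,\ t\leq T\}$ is relatively compact. Lemma \ref{quenched}, applied along subsequences, and (F3) give
\[
\frac1n\log\max_{t\in\mathcal T_n}\PP\big(d(\mu^{(n)}_t,\hat\mu^{(n)}_t)>\delta,\ R^{(n)}\in\mathcal K\big)\to-\infty .
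\]
The grid has polynomial size and $R^{(n)}$ is exponentially tight. So $\{\max_{t\in\mathcal T_n}d(\mu^{(n)}_t,\hat\mu^{(n)}_t)>\delta\}$ is negligible.

(iii) \emph{Oscillation of $\mu^{(n)}$.} Let $T_0=0$ and $T_{j+1}=\inf\{s>T_j:|X^{(n)}_s-X^{(n)}_{T_j}|_0>1/n\}$. A rank one jump has $|\cdot|_0\leq1/n$, so $|X^{(n)}_s|_0\leq2k/n$ for $s\leq T_k$. Take $k=\lfloor\delta n/2\rfloor$. The strong Markov property and \eqref{max}, used with $t=2Tn^{-7}$ and threshold $1/n$, give
\[
\PP\Big(\sup_{s\leq Tn^{-7}}|X^{(n)}_s|_0>\delta\Big)\leq\PP(T_1\leq Tn^{-7})^k\leq(C/n)^k .
\]
By \eqref{kyfan} and a union bound, the event that $\mu^{(n)}$ moves by more than $\delta$ from the left endpoint of some cell of $\mathcal T_n$ is negligible.

(iv) \emph{Oscillation of $\hat\mu^{(n)}$.} Fix $k>0$. By equicontinuity there is $t>0$ such that $\osc(m,t)<\delta$ whenever $\mathcal I_v(m)\leq k$. Skorohod convergence to a continuous path is uniform. Hence the closure of $\{m:\osc(m,t)\geq\delta\}$ does not meet $\{\mathcal I_v\leq k\}$. The upper bound in (i) gives $\limsup n^{-1}\log\PP(\osc(\hat\mu^{(n)},t)\geq\delta)\leq-k$. Since $k$ is arbitrary, $\{\osc(\hat\mu^{(n)},Tn^{-7})\geq\delta\}$ is negligible. Together with (ii) and (iii), this proves a).

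\smallskip
b) The function $\mathcal I_v$ vanishes only at the continuous path $(\mu_t)_{t\leq T}$. This path is not in the closure of $\{m:\sup_td(m_t,\mu_t)>\delta\}$. Since $\mathcal I_v$ is good, its infimum on that closure is positive. The bound follows from a), and the almost sure convergence from the Borel--Cantelli lemma.

\smallskip
c) Let the ensemble now be any one that represents $Z$. Choose $\eps>0$ with $\rho(|x|>\eps)>0$. By \eqref{char},
\[
\nu_n(\|Y\|>\eps)\leq n\rho_n(\R)/q(\eps)\leq Cn .
\]
The event $E_n$ that no jump of norm greater than $\eps$ occurs in $[0,1]$ thus has probability at least $e^{-Cn}$.

Let $\check X^{(n)}$ be obtained from $X^{(n)}$ by removing all such jumps. It is an invariant L\'evy process, independent of $E_n$, and it coincides with $X^{(n)}$ on $[0,1]$ when $E_n$ occurs. Its second characteristic is carried by $[-\eps,\eps]$, and so cannot converge to $\rho$ along any subsequence. By Theorem \ref{T1}, no subsequence of $\mu_{\check X_1^{(n)}}$ converges to $\mu_1$ in probability. Hence there is $\delta>0$ with $\PP(d(\mu_{\check X^{(n)}_1},\mu_1)>\delta)\geq\delta$ for all large $n$. We conclude that $\PP(d(\mu^{(n)}_1,\mu_1)>\delta)\geq\delta e^{-Cn}$.
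\end{proof}

\end{document}
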